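\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eE}{\mathbb E}
\newcommand{\vZ}{\sigma_Z^2}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\Rin}{\mathcal R_{\mathrm{in}}}
\newcommand{\Rout}{\mathcal R_{\mathrm{out}}}
\newcommand{\etal}{\textit{et al.}}

\begin{document}

\title{A Short Proof of the Estimation and Communication Trade-off for the State-Dependent Gaussian Multiple Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Power-constrained senders share a Gaussian multiple access channel (MAC) whose additive i.i.d.\ Gaussian state is known non-causally to all of them. The receiver must decode their independent messages and estimate the state under mean squared error. Ramachandran, Pillai and Prabhakaran found the optimal trade-off between rates and distortion by analyzing its supporting hyperplanes in three regimes. We give a shorter proof that uses no hyperplanes. Splitting each input block into its conditional mean given the state and a remainder yields an outer bound in a few lines. Lowering the message powers until the sum-rate constraint is tight then turns this bound into the achievable region. The argument extends to $N$ senders, with or without the state in the channel, and shows that the convex closure in the original statement can be omitted.
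\end{abstract}

\section{Introduction}
A hybrid radio signal carries an analog waveform and digital data at the same time, and the two compete for transmit power. Sutivong \etal~\cite{sutivong} studied this competition on a Gaussian channel with an additive Gaussian state, which the transmitter knows in advance and the receiver wants to estimate. They showed that it is optimal to spend part of the power on a scaled copy of the state, and the rest on \emph{dirty paper coding} (DPC). The latter is Costa's technique~\cite{costa}, built on Gelfand--Pinsker coding~\cite{gp80}, for communicating as though a known interference were absent. It also works on a multiple access channel (MAC) when all encoders know the interference~\cite{gp84,kim2004}.

Ramachandran, Pillai and Prabhakaran~\cite{rpp} proved that power splitting remains optimal on the Gaussian MAC, a model they call the \emph{dirty paper MAC with state estimation}. Their theorem is the subject of this paper. Related problems include state amplification over discrete channels~\cite{kim2008}, noisy state observations at the encoder~\cite{bandemer}, fading MACs~\cite{fading}, and nearly lossless state recovery over a MAC with causal state information~\cite{lapidothni}.

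The difficulty lies in the converse, because the rate region at a fixed distortion need not be a polytope. The proof in \cite{rpp}\footnote{Comparisons and statement numbers refer to the arXiv version of \cite{rpp}.} bounds the weighted sums $\mu R_1+R_2+\frac\lambda2\log\frac QD$. It introduces a covariance matrix for each channel use, averages over time by Jensen's inequality, and treats $\lambda\le1$, $1\le\lambda\le\mu$ and $\lambda\ge\mu$ separately. A strict concavity lemma is used to match the bounds, and an induction handles $N$ senders. None of these steps is needed below.

Our starting point is to fix the rates instead of the distortion. The \emph{powers} that support a given rate vector do form a polyhedron, and its minimal points all have the same total. The contributions are as follows.
\begin{itemize}
\item We prove the two-sender theorem of \cite{rpp} from two elementary lemmas. Lemma~\ref{lem:split} says that only the part of an input not predictable from the state can carry a message. Lemma~\ref{lem:lower} says that message powers can be lowered until the sum-rate constraint is tight.
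\item The same argument proves the $N$-sender theorem of \cite{rpp}. In both theorems, it shows that the stated set is already closed and convex.
\end{itemize}

Several ingredients are borrowed. The coding scheme is that of \cite{sutivong,rpp}, and adding the rate-distortion bound to Fano's inequality goes back to \cite{sutivong}. The monotonicity of the function $L$ below is observed in \cite[Lemma~8]{rpp}. Conditional means are a familiar device in Gaussian converses, see \cite{coverelgamal,bross}. Lemma~\ref{lem:lower} expresses the contra-polymatroid structure of the power region, described by Tse and Hanly~\cite{tsehanly}; the simplification comes from applying it to this converse. Both lemmas are proved here. Like \cite{rpp}, we use the DPC theorem for the MAC in the achievability part only. Appendix~\ref{app:dpc} proves that theorem too.

\textit{Notations:} Signals are random vectors in $\mathbb R^n$, with the superscript $n$ suppressed. We write $\|\cdot\|$ for the Euclidean norm, and
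\[
\langle A,B\rangle=\tfrac1n\eE[A^{\mathsf T}B],\qquad |A|^2=\langle A,A\rangle .
\]
Orthogonality refers to this inner product. For $x\in\mathbb R^N$ and $J\subseteq[1:N]$, put $x_J=\sum_{j\in J}x_j$ and $x_\Sigma=x_{[1:N]}$. Logarithms are binary, $h_b$ is the binary entropy function, and $C(x)=\frac12\log(1+x/\vZ)$. We use the maximum entropy bound $h(A)\le\frac n2\log(2\pi e|A|^2)$ freely, and ignore the rounding of $2^{nR_j}$ to an integer.

Section~\ref{sec:sys} states the results. Sections~\ref{sec:ach} and~\ref{sec:conv} prove an inner and an outer bound, and Section~\ref{sec:equiv} shows that they agree for two senders. Section~\ref{sec:N} treats $N$ senders, and Section~\ref{sec:concl} concludes.

\section{System Model and Results}\label{sec:sys}
Fix $Q,\vZ>0$ and $P_1,P_2\ge0$. The channel output is
\begin{equation}
Y=X_1+X_2+S+Z,
\end{equation}
where the state $S$ has i.i.d.\ $\mathcal N(0,Q)$ entries and the noise $Z$ has i.i.d.\ $\mathcal N(0,\vZ)$ entries. Message $W_j$ is uniform on $[1:2^{nR_j}]$, and $W_1,W_2,S,Z$ are independent. Let $W$ be the tuple of messages.

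\begin{defn}
An $(n,R_1,R_2,D,\epsilon)$ scheme consists of encoders $X_j=\mathcal E_j(W_j,S)$, a decoder $\psi$ and an estimator $\phi$ such that $|X_j|^2\le P_j$ for each $j$, and
\[
\mathbb P(\psi(Y)\ne W)\le\epsilon,\qquad |S-\phi(Y)|^2\le D+\epsilon .
\]
\end{defn}

A triple $(R_1,R_2,D)\in\mathbb R_+^3$ is achievable if such schemes exist for every $\epsilon>0$ and all large $n$. The trade-off region $\cC$ is the closure of the set of achievable triples. It is convex, by time sharing.

\begin{theorem}[{cf.\ \cite[Theorem~2]{rpp}}]\label{thm:main}
The region $\cC$ equals the set of $(R_1,R_2,D)\in\mathbb R_+^3$ that satisfy
\begin{gather}
R_1\le C(\gamma P_1),\qquad R_2\le C(\beta P_2),\\
R_1+R_2\le C(\gamma P_1+\beta P_2),\\
D\ge\frac{Q(\vZ+\gamma P_1+\beta P_2)}{P_1+P_2+Q+\vZ+2\Delta}
\end{gather}
for some $\gamma,\beta\in[0,1]$, where $\bar\gamma=1-\gamma$, $\bar\beta=1-\beta$ and
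\[
\Delta=\sqrt{\bar\gamma P_1Q}+\sqrt{\bar\beta P_2Q}+\sqrt{\bar\gamma\bar\beta P_1P_2}.
\]
In particular, this set equals its convex closure.
\end{theorem}
\begin{IEEEproof}
See Sections~\ref{sec:ach}--\ref{sec:equiv}.
\end{IEEEproof}

\begin{remark}
The definition in \cite{rpp} restricts attention to $D\le Q$. Since $\phi=0$ always gives distortion $Q$, this merely intersects both sets in the theorem with $\{D\le Q\}$. Also, our converse uses only one block length for each $\epsilon$, so replacing ``all large $n$'' by ``some $n$'' gives the same region.
\end{remark}

\subsection{Connection to Multi-sensor Models}
The definitions extend to $N$ senders with powers $P_1,\dots,P_N$ on the channel
\begin{equation}\label{eq:chan}
Y=\sum_{j=1}^NX_j+\alpha S+Z,\qquad\alpha\ge0 .
\end{equation}
For $\alpha=0$, the vector $S$ is a source observed by $N$ sensors, and it reaches the receiver only through their inputs.

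Let $\cP=\prod_j[0,P_j]$, and think of $p\in\cP$ as the powers spent on messages. We say that $p$ \emph{supports} a rate vector $R$ if
\begin{equation}\label{eq:support}
R_J\le C(p_J)\quad\text{for all }J\subseteq[1:N],
\end{equation}
and that it supports $R$ \emph{exactly} if also $R_\Sigma=C(p_\Sigma)$. Define
\begin{equation}\label{eq:L}
L(p)=\vZ+p_\Sigma+\Bigl(\alpha\sqrt Q+\sum_{j}\sqrt{P_j-p_j}\Bigr)^2 .
\end{equation}
When the square is expanded, $p_\Sigma$ cancels, leaving a constant and the cross terms. Hence \emph{$L$ is non-increasing in each $p_j$}.

\begin{theorem}[{cf.\ \cite[Theorem~4]{rpp}}]\label{thm:N}
For $N\ge1$ and $\alpha\ge0$, the trade-off region $\cC$ of \eqref{eq:chan} equals the set $\cR$ of $(R,D)\in\mathbb R_+^{N+1}$ for which some $p\in\cP$ supports $R$ and satisfies
\begin{equation}\label{eq:D}
D\,L(p)\ge Q(\vZ+p_\Sigma).
\end{equation}
In particular, $\cR$ equals its convex closure.
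\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:N}.
\end{IEEEproof}

Theorem~\ref{thm:main} is the case $N=2$, $\alpha=1$, $p=(\gamma P_1,\beta P_2)$. We use the general notation from now on, since it is shorter.

Let $\Rin$ be defined like $\cR$, but with exact support required. Let $\Rout$ be defined like $\cR$, but with \eqref{eq:D} replaced by
\begin{equation}\label{eq:Dout}
D\,L(p)\ge Q\,\vZ\,2^{2R_\Sigma}.
\end{equation}
Since \eqref{eq:support} gives $\vZ2^{2R_\Sigma}\le\vZ+p_\Sigma$, we have
\begin{equation}\label{eq:trivial}
\Rin\subseteq\cR\subseteq\Rout .
\end{equation}
We will show that $\Rin\subseteq\cC\subseteq\Rout\subseteq\Rin$.

\section{Achievability for the Dirty Paper MAC}\label{sec:ach}
The following lemma serves both directions of the proof.

\begin{lemma}\label{lem:split}
Consider a code for \eqref{eq:chan} with rates $R$, finite powers and error probability at most $\epsilon\le\frac12$. Put
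\[
\bar X_j=\eE[X_j|S],\qquad\tilde X_j=X_j-\bar X_j,\qquad v_j=|\tilde X_j|^2 .
\]
Then $\tilde X_1,\dots,\tilde X_N,Z$ are orthogonal to one another and to every square-integrable function of $S$. In particular, $|X_j|^2=|\bar X_j|^2+v_j$. Moreover, for every $J\subseteq[1:N]$,
\begin{equation}\label{eq:fano}
(1-\epsilon)R_J-h_b(\epsilon)\le\tfrac1nI(W_J;Y|S,W_{J^c})\le C(v_J),
\end{equation}
where $W_J$ denotes the tuple $(W_j)_{j\in J}$.
\end{lemma}
\begin{IEEEproof}
Given $S$, the vectors $\tilde X_1,\dots,\tilde X_N,Z$ are independent with mean zero, which proves the orthogonality. The left inequality in \eqref{eq:fano} is Fano's, as $W_J$ is independent of $(S,W_{J^c})$. For the right one, $Y$ differs from $A=\sum_{j\in J}\tilde X_j+Z$ by a function of $(S,W_{J^c})$. So the mutual information is at most $h(A)-h(Z)$, and $|A|^2=v_J+\vZ$.
\end{IEEEproof}

We also need the DPC theorem for the MAC, which concerns messages only. For two senders it is due to \cite{gp84,kim2004}; Appendix~\ref{app:dpc} covers every $N$.

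\begin{theorem}\label{thm:dpc}
Let $p$ support $R$, and let $c\ge0$ and $0<\eta<1$. The channel $Y=\sum_jB_j+cS+Z$, where the input $B_j$ is a function of $(W_j,S)$, admits codes with rates $(1-\eta)R$, powers $|B_j|^2\le p_j$, and error probability tending to $0$ as $n\to\infty$.
\end{theorem}

Let $(R,D)\in\Rin$, with $p$ as in the definition. Fix $\theta\in(0,1)$ and put
\[
G=\frac S{\sqrt Q},\quad a_j=\theta\sqrt{P_j-p_j},\quad a=\alpha\sqrt Q+\sum_ja_j .
\]
Sender $j$ transmits $X_j=B_j+a_jG$, so that $Y=\sum_jB_j+aG+Z$. Take the $B_j$ and the decoder from Theorem~\ref{thm:dpc}, with $\eta\le\frac12$ and with $n$ so large that the error probability is at most $\eta$. Since $R_\Sigma=C(p_\Sigma)$, Lemma~\ref{lem:split} applied to the inputs $B_j$ gives
\[
(1-\eta)^2C(p_\Sigma)-h_b(\eta)\le C\Bigl(p_\Sigma-\sum_j|\bar B_j|^2\Bigr).
\]
Thus $|\bar B_j|\le\delta$, where $\delta$ does not depend on $n$ and tends to $0$ with $\eta$.

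\emph{Power.} As $\langle B_j,G\rangle=\langle\bar B_j,G\rangle\le\delta$, we have
\[
|X_j|^2\le p_j+a_j^2+2a_j\delta .
\]
This is at most $P_j$ for small $\eta$, because either $a_j=0$ or $p_j+a_j^2<P_j$.

\emph{Distortion.} Put $s=\vZ+p_\Sigma$, and use $\phi(Y)=\kappa Y$ with $\kappa=a\sqrt Q/(s+a^2)$. The estimation error is
\[
\Bigl[(\sqrt Q-\kappa a)G-\kappa\Bigl(\sum_j\tilde B_j+Z\Bigr)\Bigr]-\kappa\sum_j\bar B_j .
\]
By orthogonality, the bracket has power at most $(\sqrt Q-\kappa a)^2+\kappa^2s=Qs/(s+a^2)$. Hence
\[
|S-\phi(Y)|\le\sqrt{Qs/(s+a^2)}+\kappa N\delta .
\]
Let $\eta\to0$ and then $\theta\to1$. The rates tend to $R$, and the bound on the distortion tends to $Qs/L(p)\le D$. Therefore $\Rin\subseteq\cC$.

\section{Outer Bound for the Dirty Paper MAC with State Estimation}\label{sec:conv}
Let $(R,D)$ be achievable, and take an $(n,R,D,\epsilon)$ scheme with $\epsilon\le\frac12$. Let $v\in\cP$ be as in Lemma~\ref{lem:split}. Since $|\bar X_j|\le\sqrt{P_j-v_j}$, orthogonality and the triangle inequality give
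\begin{equation}\label{eq:Ypower}
|Y|^2=\vZ+v_\Sigma+\Bigl|\alpha S+\sum_j\bar X_j\Bigr|^2\le L(v).
\end{equation}
The distortion constraint gives
\[
I(S;Y)\ge h(S)-h(S-\phi(Y))\ge\frac n2\log\frac Q{D+\epsilon}.
\]
Combining this with \eqref{eq:fano} for $J=[1:N]$, and then using \eqref{eq:Ypower},
\begin{multline}\label{eq:sum}
(1-\epsilon)R_\Sigma-h_b(\epsilon)+\frac12\log\frac Q{D+\epsilon}\le\frac1nI(S,W;Y)\\
=\frac{h(Y)-h(Z)}n\le\frac12\log\frac{L(v)}{\vZ}.
\end{multline}

Now let $\epsilon\to0$ along a sequence for which $v$ converges to a point $p$ of the compact set $\cP$. In the limit, \eqref{eq:fano} says that $p$ supports $R$, and \eqref{eq:sum}, once exponentiated, becomes \eqref{eq:Dout}. So $(R,D)\in\Rout$. Compactness of $\cP$ also makes $\Rout$ closed. Therefore $\cC\subseteq\Rout$.

\section{Equivalence of Inner and Outer Bounds}\label{sec:equiv}
Conditions \eqref{eq:D} and \eqref{eq:Dout} differ only when the sum-rate constraint has slack. The next lemma removes the slack. Inequalities between vectors are coordinatewise.

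\begin{lemma}\label{lem:lower}
If $p\in\cP$ supports $R\in\mathbb R_+^N$, then some $q$ with $0\le q\le p$ supports $R$ exactly.
\end{lemma}
\begin{IEEEproof}[Proof for $N=2$]
Put
\begin{equation}\label{eq:f}
f(J)=\vZ\bigl(2^{2R_J}-1\bigr),
\end{equation}
so that $q$ supports $R$ if and only if $q_J\ge f(J)$ for all $J$. Let $m=(f(\{1\}),f(\{2\}))$. Then $0\le m\le p$ and
\[
m_1+m_2\le f(\{1,2\})\le p_1+p_2,
\]
where the first inequality is $(2^{2R_1}-1)(2^{2R_2}-1)\ge0$. Take $q$ on the segment from $m$ to $p$ with $q_1+q_2=f(\{1,2\})$.
\end{IEEEproof}

Let $(R,D)\in\Rout$, with $p$ as in the definition, and take $q$ from Lemma~\ref{lem:lower}. Since $L$ is non-increasing,
\begin{equation}\label{eq:finish}
D\,L(q)\ge D\,L(p)\ge Q\,\vZ\,2^{2R_\Sigma}=Q(\vZ+q_\Sigma).
\end{equation}
So $(R,D)\in\Rin$. We now have $\Rin\subseteq\cC\subseteq\Rout\subseteq\Rin$, and \eqref{eq:trivial} gives $\cC=\cR$. As $\cC$ is closed and convex, Theorem~\ref{thm:main} is proved.

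\section{Message and Source Communication for an $N$-sender Gaussian MAC}\label{sec:N}
The number of senders mattered only in the proof of Lemma~\ref{lem:lower}. For general $N$ we use the standard tight-set argument from the theory of polymatroids~\cite{edmonds}.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:lower} for any $N$]
For $J,K\subseteq[1:N]$, the function \eqref{eq:f} satisfies
\begin{multline*}
f(J\cup K)+f(J\cap K)-f(J)-f(K)\\
=\vZ\,2^{2R_{J\cap K}}\bigl(2^{2R_{J\setminus K}}-1\bigr)\bigl(2^{2R_{K\setminus J}}-1\bigr)\ge0 .
\end{multline*}
The vectors $0\le q\le p$ that support $R$ form a non-empty compact set. Choose one that minimizes $q_\Sigma$, and call $J$ \emph{tight} if $q_J=f(J)$. Every index $j$ lies in a tight set, since otherwise $q_j>f(\{j\})\ge0$ could be decreased. If $J$ and $K$ are tight, then so is $J\cup K$, because
\begin{align*}
q_{J\cup K}&=q_J+q_K-q_{J\cap K}\\
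&\le f(J)+f(K)-f(J\cap K)\le f(J\cup K).
\end{align*}
Hence $[1:N]$ is tight.
\end{IEEEproof}

Theorem~\ref{thm:N} now follows from \eqref{eq:finish} as before.

\begin{remark}
If $R_j=0$ and $q$ supports $R$ exactly, then $q_\Sigma-q_j\ge f([1:N]\setminus\{j\})=q_\Sigma$, so $q_j=0$. A sender without a message can therefore send a scaled copy of $S$ with no loss of optimality. The case $N=3$, $\alpha=R_3=0$ gives \cite[Corollary~5]{rpp}.
\end{remark}

\section{Conclusion}\label{sec:concl}
The converse for the dirty paper MAC with state estimation needs the usual MAC inequalities and just one more, which counts the state as an additional user of rate $\frac12\log(Q/D)$. For a fixed power split these inequalities can be loose. Their union over all splits is tight, because any surplus message power can be moved to the state without decreasing the bound $L$ on the received power.

\appendices
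\section{Proof of Theorem~\ref{thm:dpc}}\label{app:dpc}
A reader who accepts the two-sender result of \cite{gp84,kim2004} does not need this appendix for Theorem~\ref{thm:main}. The scheme is successive DPC, with nearest-point encoding as in the lattice strategies of \cite{erez,philosof}. We use Poisson codebooks, as in \cite{anantharam}, in place of lattices.

Senders with $p_j=0$ have rate zero and stay silent, so assume that all $p_j>0$. Put $s_j=\vZ+p_1+\dots+p_j$, with $s_0=\vZ$. Every rate vector supported by $p$ is dominated by a convex combination of the corner point $\bigl(\frac12\log(s_j/s_{j-1})\bigr)_{j}$ and its analogues for the other orderings of the senders~\cite{edmonds,tsehanly}. By time sharing, it suffices to achieve all rates $0\le r_j<\frac12\log(s_j/s_{j-1})$. Choose $\rho_j$ with
\[
s_{j-1}/s_j<\rho_j<2^{-2r_j}.
\]

\emph{Encoding.} Give each message $w$ of sender $j$ an independent homogeneous Poisson process $\Lambda_{j,w}$ in $\mathbb R^n$, with on average $n$ points in a ball of radius $\sqrt{np_j}$. Write $T=cS$. Let $U_j$ be the point of $\Lambda_{j,W_j}$ nearest to $(p_j/s_N)T$, and put $B_j=U_j-(p_j/s_N)T$.

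Condition on $(W,S)$ throughout. The vectors $B_1,\dots,B_N,Z$ are independent and rotation invariant, and
\[
\mathbb P(\|B_j\|^2>np_jx)=\exp(-nx^{n/2}),\qquad x>0 .
\]
So $\|B_j\|^2/n\to p_j$ in probability. The squared cosine of the angle between any two of these vectors has mean $1/n$, so their Euclidean inner products are $o(n)$ in probability. Sender $j$ transmits $B_j$ if $\|B_j\|^2\le np_j$. Otherwise it transmits $0$ and we count an error, which has probability $e^{-n}$.

\emph{Decoding.} For $j=N,\dots,1$, having found $U_{j+1},\dots,U_N$, the receiver forms
\[
Y_j=Y-\sum_{k>j}U_k=\sum_{k\le j}B_k+Z+\frac{s_j}{s_N}T .
\]
It looks for a unique point of $\bigcup_w\Lambda_{j,w}$ in the ball of radius $\sqrt{np_j\rho_j}$ about $(p_j/s_j)Y_j$, and outputs that point and its label $w$. To bound the probability of a first error, define $Y_j$ by the last expression above. The state cancels in
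\[
U_j-\frac{p_j}{s_j}Y_j=\frac{s_{j-1}}{s_j}B_j-\frac{p_j}{s_j}\Bigl(\sum_{k<j}B_k+Z\Bigr).
\]
The squared length of this vector, divided by $n$, tends in probability to
\[
\frac{s_{j-1}^2p_j+p_j^2s_{j-1}}{s_j^2}=\frac{p_js_{j-1}}{s_j}<p_j\rho_j .
\]
So the ball contains $U_j$ with probability tending to $1$.

Now condition also on $U_1,\dots,U_N,Z$, which fixes the ball. The remaining points of $\Lambda_{j,W_j}$ form a Poisson process of the original intensity, restricted to locations farther from $(p_j/s_N)T$ than $U_j$. The other $\Lambda_{j,w}$ are unaffected. The expected number of wrong points in the ball is therefore at most $2^{nr_j}\,n\,\rho_j^{n/2}$, which tends to $0$.

These bounds do not depend on $(W,S)$. Thus the error probability averaged over codebooks tends to $0$, and for each $n$ some fixed codebooks do at least as well as the average. The power constraints hold for every choice of codebooks. \hfill$\blacksquare$

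\begin{thebibliography}{99}
\bibitem{sutivong} A.~Sutivong, M.~Chiang, T.~M. Cover, and Y.-H. Kim, ``Channel capacity and state estimation for state-dependent Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, 2005.

\bibitem{costa} M.~H.~M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, no.~3, 1983.

\bibitem{gp80} S.~I. Gelfand and M.~S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, no.~1, 1980.

\bibitem{gp84} S.~I. Gelfand and M.~S. Pinsker, ``On Gaussian channels with random parameters,'' in \emph{Proc. 6th Int. Symp. Inf. Theory}, Tashkent, 1984.

\bibitem{kim2004} Y.-H. Kim, A.~Sutivong, and S.~Sigurj\'onsson, ``Multiple user writing on dirty paper,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2004.

\bibitem{rpp} V.~Ramachandran, S.~R.~B. Pillai, and V.~M. Prabhakaran, ``Joint state estimation and communication over a state-dependent Gaussian multiple access channel,'' \emph{IEEE Trans. Commun.}, vol.~67, no.~10, pp. 6743--6752, 2019; arXiv:1811.09973.

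\bibitem{kim2008} Y.-H. Kim, A.~Sutivong, and T.~M. Cover, ``State amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~5, 2008.

\bibitem{bandemer} B.~Bandemer, C.~Tian, and S.~Shamai (Shitz), ``Gaussian state amplification with noisy state observations,'' arXiv:1302.2178, 2013.

\bibitem{fading} V.~Ramachandran, ``Lossy state communication over fading multiple access channels,'' \emph{Entropy}, vol.~25, no.~4, 2023.

\bibitem{lapidothni} A.~Lapidoth and B.~Ni, ``Rates and nearly-lossless state over a multi-access channel with causal state information,'' arXiv:2610.41860, 2026.

\bibitem{coverelgamal} T.~M. Cover and A.~El~Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~5, 1979.

\bibitem{bross} S.~I. Bross, A.~Lapidoth, and M.~A. Wigger, ``The Gaussian MAC with conferencing encoders,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2008; arXiv:0805.0516.

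\bibitem{tsehanly} D.~N.~C. Tse and S.~V. Hanly, ``Multiaccess fading channels---Part I: Polymatroid structure, optimal resource allocation and throughput capacities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~7, 1998.

\bibitem{edmonds} J.~Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970.

\bibitem{erez} U.~Erez, S.~Shamai (Shitz), and R.~Zamir, ``Capacity and lattice strategies for canceling known interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~11, 2005.

\bibitem{philosof} T.~Philosof, R.~Zamir, U.~Erez, and A.~Khisti, ``Lattice strategies for the dirty multiple access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, 2011; arXiv:0904.1892.

\bibitem{anantharam} V.~Anantharam and F.~Baccelli, ``Capacity and error exponents of stationary point processes under random additive displacements,'' \emph{Adv. Appl. Probab.}, vol.~47, no.~1, 2015.
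\end{thebibliography}

\end{document}
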